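# Epimetheus: Plain Stochastic Gradients Need $n^{5/4}/\epsilon$ Samples in Nonconvex and Constrained Decentralized Bilevel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction uses two privileges that stochastic gradient descent does not: knowing which sample was drawn, and evaluating one sample at two points. Liu et al. (2023) argued that variance reduction is necessary for an $\mathcal O(1/T)$ rate in constrained decentralized bilevel learning. We determine the cost of giving up both privileges. With $n$ smooth samples, noise variance $\sigma^2$ and squared stationarity error $\epsilon\le\sigma^2$, the optimal sample complexity is

$$\min\Big\{\frac{\sigma^2}{\epsilon},\,n^2\Big\}+\min\Big\{\frac{\sigma^2}{\epsilon^2},\ \frac{\sigma\sqrt n}{\epsilon^{3/2}},\ \frac{n^{5/4}}{\epsilon}\Big\},$$

up to subpolynomial factors. Our algorithm, Epimetheus, attains this bound at every agent with $\mathcal O(\epsilon^{-1})$ communication rounds. The lower bound covers all randomized algorithms and already holds for single-level unconstrained finite sums. Thus plain stochastic gradients do achieve the $\mathcal O(1/T)$ rate, but the optimal exponent of $n$ rises from $1/2$ to $5/4$.

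## 1. Introduction

The Prometheus algorithm of Liu et al. (2023) solves constrained decentralized bilevel problems with $\tilde{\mathcal O}(n+\sqrt n\epsilon^{-1})$ samples per agent. It makes periodic passes over the data and evaluates each sampled function at two consecutive iterates. Its authors ask whether this machinery can be dropped. They analyze a variant, Prometheus-SG, that uses only fresh random samples, obtain convergence only to a noise ball, and conclude that variance reduction is necessary.

A guarantee for one method cannot establish necessity. The underlying question concerns information, and it is equally basic for ordinary empirical risk minimization:

*How fast can any algorithm find a stationary point if each call returns the derivatives of one unidentified random sample at one point?*

We call this a *plain call*. Let $L$ be the smoothness constant and $\Delta$ the initial gap, and put

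$$S=\max\{1,\sigma/\sqrt\epsilon\},\qquad A=\min\{S^2,n^2\},\qquad B=\min\{S^2,\ S\sqrt n,\ n^{5/4}\}.\tag{1}$$

Our results are as follows.

- Epimetheus solves the problem of Liu et al. with $\tilde{\mathcal O}(A+B/\epsilon)$ plain calls per agent. Without any variance bound, this is $\tilde{\mathcal O}(n^2+n^{5/4}/\epsilon)$. It builds control variates after the fact, from the geometry of the observed gradients.
- For every $\eta>0$, every randomized algorithm needs $\Omega_\eta(A+B^{1-\eta}L\Delta/\epsilon)$ plain calls. Stochastic gradient descent therefore has the optimal exponents down to $\epsilon=\sigma^2/n$. Below that level there are two new regimes.
- If a call also discloses its random index, $\tilde{\mathcal O}(n+\sqrt n/\epsilon)$ calls suffice. The rate of Prometheus can thus be reached without ever choosing which sample to evaluate.

*Table 1. Coefficient of $L\Delta/\epsilon$ in the single-level sample complexity, ignoring logarithms. The $\sqrt n$ lower bounds are for unrestricted variance.*

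| Access to the data | Upper bound | Lower bound |
|---|---|---|
| Chosen indices | $\sqrt n$ | $\sqrt n$ |
| Plain calls, earlier work | $\min\{S^2,n^2\}$ | $\sqrt n$ |
| **Plain calls, this paper** | $B$ | $B^{1-\eta}$ |
| Plain calls with index, earlier work | $n^{2/3}$ | $\sqrt n$ |
| **Plain calls with index, this paper** | $\sqrt n$ | $\sqrt n$ (known) |

## 2. Related Work

**1) Variance Reduction with Chosen Indices:** SPIDER (Fang et al., 2018) attains $\mathcal O(n+\sqrt n/\epsilon)$. Peng et al. (2026) proved this optimal for individually smooth components. Bilevel methods with this rate appear in Liu et al. (2023) and Dagréou et al. (2024). SAGA evaluates each draw at one point, but it needs the index, and its nonconvex guarantee is $\mathcal O(n+n^{2/3}/\epsilon)$ (Reddi et al., 2016).

**2) Restricted Stochastic Oracles:** Mini-batch proximal gradient descent uses $\mathcal O(\sigma^2/\epsilon^2)$ plain calls (Ghadimi et al., 2016). The matching lower bound of Arjevani et al. (2023) does not assume smooth samples. Their bound under mean-squared smoothness has order $\epsilon^{-3/2}$ and is attained with two-point queries.

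The closest work concerns hidden indices in convex finite sums. Arjevani (2017) showed that hiding them forces $\Omega(n^2)$ calls. Arjevani et al. (2020a) recovered an exact gradient from $\tilde{\mathcal O}(n^2)$ calls by rounding empirical frequencies, and combined this with two-point queries. Without two-point queries, rounding at every iteration costs $\tilde{\mathcal O}(n^2/\epsilon)$.

**3) Borrowed Techniques:** We use that rounding estimator, the random-point difference estimator of Arjevani et al. (2020b), and the nested reference points of Zhou et al. (2018). Sum-of-norms clustering (Hocking et al., 2011) serves as a proof device. The lower bound uses hidden chains (Carmon et al., 2020), weakly biased signs (Peng et al., 2026), and moment matching from support-size estimation (Raskhodnikova et al., 2009). The main new ingredients are the bridge estimator of Lemma 2 and the hidden conveyor belt of Lemma 4.

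## 3. Problem Formulation and Applications

**1) Problem Formulation:** A connected network of $m$ agents solves

$$\min_{x\in\mathcal X}\ \Phi(x)=\ell(x)+h(x),\qquad \ell(x)=\frac1m\sum_{i=1}^mf_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_yg_i(x,y).\tag{2}$$

Here $f_i=\frac1n\sum_jf_{ij}$ and $g_i=\frac1n\sum_jg_{ij}$. The closed convex set $\mathcal X$ and the finite convex function $h$ are public. The common initial point satisfies $\Phi(x_0)-\inf_{\mathcal X}\Phi\le\Delta$.

**Definition 1 (Sample Complexity).** In a plain call, agent $i$ names a point $w=(x,y,v)$ and receives

$$F_{iJ}(w)=\big(\nabla_xf_{iJ},\ \nabla_yf_{iJ},\ \nabla_yg_{iJ},\ \nabla^2_{yy}g_{iJ}\,v,\ \nabla^2_{xy}g_{iJ}\,v\big),$$

evaluated at $(x,y)$. The index $J$ is uniform on $[n]$, independent of the past, and not disclosed. Sample complexity counts these calls.

**Definition 2 (Communication Complexity).** Communication complexity counts the rounds in which neighbors exchange vectors.

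Prometheus-SG can be run with plain calls, whereas Prometheus cannot. Let $L$ be a Lipschitz constant of $\nabla\ell$, and define

$$\tilde x(x,u)=\arg\min_{x'\in\mathcal X}\Big\{\langle u,x'\rangle+\frac L2\|x'-x\|^2+h(x')\Big\}.$$

An output is *$\epsilon$-stationary* if all agents hold the same $x$ and

$$L^2\|x-\tilde x(x,\nabla\ell(x))\|^2\le\epsilon,\qquad\max_i\|y_i-y_i^*(x)\|^2\le\epsilon.$$

In the *single-level case*, each $f_{ij}$ is an $L$-smooth function of $x$ alone and $g_{ij}=\frac12\|y\|^2$. A call then amounts to one stochastic gradient.

**2) Motivating Applications:**

- *Anonymous reports.* An agent serves $n$ devices. A random device answers each request through a channel that removes its identity.
- *Simulators without seed control.* An agent queries a simulator that draws internally from $n$ scenarios and cannot replay a draw.

## 4. Solution Approach

Sections 4.1–4.2 describe the algorithm, Section 4.3 gives its guarantee, and Section 4.4 shows that its exponents are optimal. Proofs are in the appendices.

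### 4.1. Preliminaries

Fix an agent and drop its index. Let $F_1,\dots,F_n$ be $L_F$-Lipschitz maps on a convex set, with mean $\bar F$ and variance at most $\sigma^2$. Think of the values $F_j(w)$ as $n$ unlabeled particles that move with $w$. With $\tilde{\mathcal O}(n)$ calls we see all occupied positions. The difficulty is that particles can coincide, and their multiplicities are expensive to count.

**1) Anchors:** An anchor estimates $\bar F(w)$ directly. It either averages calls or rounds the empirical frequencies to multiples of $1/n$, whichever is cheaper.

**2) Probes:** Suppose $L_F\|w'-w\|\le\delta$, and put $z_j(\theta)=F_j(w+\min\{\theta,1\}(w'-w))$. A probe with parameter $\kappa\in(0,1)$ works as follows.

1. Independently draw $\theta$ uniformly from $[0,1]$ and $e$ uniformly from $\{1,\dots,\lceil n^2/\kappa\rceil\}$. Set $\zeta=(\kappa/2)^e$.
2. Make $\lceil n\log(2n/\kappa)\rceil$ calls at parameter $\theta$. Make one call at $\theta+\zeta$, with answer $z'$.
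3. Let $z$ be an answer at $\theta$ nearest to $z'$. Return $(z'-z)/\zeta$ if its norm is at most $\delta$, and return $0$ otherwise.

**3) Bridges:** Let $w^0,\dots,w^K$ satisfy $L_F\|w^k-w^{k-1}\|\le r$. Write $z_j^k=F_j(w^k)$ and $Z_k=\{z_j^k:j\in[n]\}$, and set $w^{K+1}=w^K$.

A *census* at $w^k$ is an empirical distribution of calls there. It is *correct* if every value's frequency is between $1/2$ and $3/2$ times its probability. A correct census identifies $Z_k$.

Call vector-valued maps $\varphi_k$ on $Z_k$, $0\le k\le K$, *admissible* if $\varphi_k(z)=\varphi_k(z')$ whenever $\|z-z'\|\le2r$. Let $\Pi_k(z)$ be a point of $Z_k$ nearest to $z$, and define

$$\psi_0(z)=\varphi_0(z)-z,\qquad\psi_k(z)=\varphi_k(z)-\varphi_{k-1}(\Pi_{k-1}z)\quad(1\le k\le K),\qquad\psi_{K+1}(z)=z-\varphi_K(z).$$

With $\|\psi_k\|^2=\frac1n\sum_j\|\psi_k(z_j^k)\|^2$, put

$$\mathcal E(\varphi)=\|\psi_0\|^2+K\sum_{k=1}^K\|\psi_k\|^2+\|\psi_{K+1}\|^2.\tag{3}$$

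A bridge minimizes (3) over admissible maps, using census frequencies in place of probabilities. This is a least-squares problem. It then averages each $\psi_k$ over fresh calls at $w^k$ and returns the sum of these averages. It uses $b$ calls for $k=0$ and $k=K+1$, and $\lceil b/K\rceil$ calls for each other $k$.

### 4.2. The Epimetheus Algorithm

Each agent runs a *tracker*. It receives points $w_0,\dots,w_N$ one at a time, with $L_F\|w_t-w_{t-1}\|\le\delta$, and returns estimates $\hat F_t$. Let $S_\delta,A_\delta,B_\delta$ be given by (1) with $\delta$ in place of $\sqrt\epsilon$.

- If $S_\delta\le\sqrt n$, set $s=1$ and use an anchor at every $t$.
- If $\sqrt n<S_\delta\le n^{3/4}$, set $s=\lceil S_\delta/\sqrt n\rceil$ and use an anchor when $s\mid t$.
- If $S_\delta>n^{3/4}$, set $s=\lceil n^{1/4}\rceil$. Cut each step into $s$ equal pieces and take a census at every endpoint. Use an anchor when $s^3\mid t$. At other multiples of $s$, add a bridge to the latest anchor.

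When $s\nmid t$, the tracker adds to $\hat F_{t-1}$ an average of probes with $\kappa=1/(24s)$. Batch sizes are given in Appendix A. Longer moves are subdivided before being passed to the tracker.

Write the five blocks of $\hat F$ as $(\hat f_x,\hat f_y,\hat g_y,\hat H_{yy},\hat H_{xy})$. Let $\mathcal V$ be the centered ball of radius $C_f/\mu_g$, with constants as in Section 4.3. Start from $v_i=0$.

**Algorithm 1 (Epimetheus).** Set $\vartheta=\sqrt\epsilon/(2L)$ and $\delta=c\sqrt\epsilon$ for a small constant $c$. Repeat:

- *Step 1 (Lower-Level Updates):* Each agent iterates
$$y_i\leftarrow y_i-\hat g_y/L_g,\qquad v_i\leftarrow\mathrm{Proj}_{\mathcal V}\big(v_i-(\hat H_{yy}-\hat f_y)/L_g\big).$$
It does so $\mathcal O(\log(2/\epsilon))$ times on the first pass and $\mathcal O(1)$ times on later passes.
- *Step 2 (Consensus):* The agents compute the average $u$ of their vectors $\hat f_x-\hat H_{xy}$ over a shortest-path spanning tree.
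- *Step 3 (Proximal Update):* Put $p=\tilde x(x,u)-x$. Stop if $\|p\|\le\vartheta$. Otherwise set $x\leftarrow x+\vartheta p/\|p\|$.

### 4.3. Convergence Analysis of the Epimetheus Algorithm

**Assumption 1.** Each $g_{ij}(x,\cdot)$ is $\mu_g$-strongly convex. The map $\nabla_yg_{ij}$ is $L_g$-Lipschitz, and $\nabla^2_{xy}g_{ij}$ and $\nabla^2_{yy}g_{ij}$ are Lipschitz.

**Assumption 2.** Each $\nabla f_{ij}$ is Lipschitz, and $\|\nabla_yf_{ij}\|\le C_f$.

**Assumption 3.** For $x\in\mathcal X$ and $v\in\mathcal V$, the variance of $F_{iJ}(w)$ is at most $\sigma^2$. We allow $\sigma=\infty$.

Assumptions 1–2 are the smoothness conditions used for Prometheus. They make each $F_{ij}$ Lipschitz on this domain.

**Lemma 1 (Probes).** A probe $Y$ satisfies $\|Y\|\le\delta$ and $\|\mathbb EY-(\bar F(w')-\bar F(w))\|\le4\kappa\delta$.

**Lemma 2 (Bridges).** Given correct censuses, a bridge uses at most $3b+K$ further calls. It is unbiased for $\bar F(w^K)-\bar F(w^0)$ and has variance at most $3(2n^2+K^2)r^2/b$.

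The bound in Lemma 2 depends neither on $\sigma$ nor on the dimension. Probes and censuses cost about $ns$ calls per step, while bridges cost about $n^2/s^3$. These balance at $s=n^{1/4}$.

**Lemma 3 (Tracking).** Let $N\ge1$, and allow $w_t$ to depend on the past. With probability at least $1-\gamma$, the tracker has $\|\hat F_t-\bar F(w_t)\|\le\delta$ for all $t\le N$. It uses $\mathcal O\big((A_\delta+NB_\delta)\log^2(4nN/\gamma)\big)$ calls.

**Theorem 1.** Let Assumptions 1–3 hold and $\epsilon\le1$. With probability at least $1-\gamma$, Epimetheus returns an $\epsilon$-stationary point using

$$\mathcal O\Big(\Big(A+\frac B\epsilon\Big)\log^2\frac{4mn}{\epsilon\gamma}\Big)$$

plain calls per agent and $\mathcal O(\mathrm{diam}/\epsilon)$ rounds, where $\mathrm{diam}$ is the network diameter. The hidden constants depend only on those in Assumptions 1–2, on $\Delta$, and on a bound for the initial lower-level error.

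In the single-level case with $\epsilon\le L\Delta$, the bound is $\tilde{\mathcal O}(A+BL\Delta/\epsilon)$ with a universal constant.

### 4.4. Discussion: The Necessity of Variance Reduction

**Theorem 2.** There is a universal $c_0>0$ and, for each $\eta\in(0,1)$, a constant $c_\eta>0$ with the following property. Let $n\ge1$, $\sigma\in[0,\infty]$ and $\epsilon\le c_0L\Delta$. Suppose a randomized algorithm finds an $\epsilon$-stationary point with probability at least $2/3$ on every unconstrained single-level instance with these parameters and $h=0$, in every dimension. Then its worst-case total number of plain calls is at least

$$c_\eta\Big(A+B^{1-\eta}\,\frac{L\Delta}{\epsilon}\Big).$$

In the hard instance, the sample gradients form a conveyor belt between two reservoirs. Each short movement of the belt transfers mass in a random direction, and detecting that direction takes almost $n$ calls. In the hardest regime, an algorithm must either inspect about $\sqrt n$ movements or weigh the reservoirs. Both cost about $n^{3/2}$ calls, and both buy the progress of only $n^{1/4}$ gradient steps.

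Disclosing the index removes this obstruction.

**Proposition 3.** If each plain call also returns $J$, then Theorem 1 holds with $\tilde{\mathcal O}(n+\sqrt n/\epsilon)$ calls per agent.

## 5. Conclusion

Plain stochastic gradients achieve the $\mathcal O(1/T)$ rate in constrained decentralized bilevel learning. At high accuracy they cost a factor $n^{3/4}$ more than variance reduction, and this exponent cannot be improved.

These are oracle bounds in exact arithmetic. The probes use offsets with polynomially many bits, and we make no claim of practical efficiency. The lower bound concerns calls that return derivatives but not function values. We have not optimized the dependence on $m$ or on the lower-level condition number, and a subpolynomial gap remains between Theorems 1 and 2.

## A. Proof of Theorem 1

We use two standard facts.

- *Median selection.* Suppose $k$ independent estimates are each within $a$ of a target with probability at least $3/4$. Select one that is within $2a$ of more than half of them. By Hoeffding's inequality, it is within $3a$ of the target with probability at least $1-e^{-k/8}$.
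- *Martingale concentration* (Pinelis, 1994). If a Euclidean martingale starts at zero and has increments of norm at most $a_i$, then $\mathbb P(\max_t\|M_t\|\ge a)\le2\exp(-a^2/(2\sum_ia_i^2))$.

### Step 1: Proof of Lemma 1

The norm bound holds by construction. Fix $\theta$. The intervals $(\kappa\delta\zeta,2\delta\zeta]$ for different values of $e$ are disjoint. There are at most $n^2/2$ distances $\|z_j(\theta)-z_{j'}(\theta)\|$, so the selected interval contains one of them with probability at most $\kappa/2$. The calls at $\theta$ miss some particle with probability at most $\kappa/2$.

Outside these two events, let $J$ be the index behind $z'$. Then

$$\|z'-z\|\le\|z'-z_J(\theta)\|\le\delta\zeta.$$

Hence $\|z-z_J(\theta)\|\le2\delta\zeta$, which forces $\|z-z_J(\theta)\|\le\kappa\delta\zeta$. So $Y$ is within $\kappa\delta$ of

$$Y^*=\frac{z_J(\theta+\zeta)-z_J(\theta)}\zeta.$$

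We always have $\|Y-Y^*\|\le2\delta$, so $\|\mathbb EY-\mathbb EY^*\|\le3\kappa\delta$. Finally, with $\bar z=\frac1n\sum_jz_j$,

$$\mathbb E[Y^*\mid\zeta]=\bar z(1)-\frac1\zeta\int_0^\zeta\bar z(\theta)\,d\theta.$$

This is within $\delta\zeta/2\le\kappa\delta$ of $\bar z(1)-\bar z(0)$. ∎

### Step 2: Proof of Lemma 2

Both $z_j^{k-1}$ and $\Pi_{k-1}z_j^k$ are within $r$ of $z_j^k$. Admissibility therefore gives

$$\psi_k(z_j^k)=\varphi_k(z_j^k)-\varphi_{k-1}(z_j^{k-1}),\qquad1\le k\le K.\tag{4}$$

Thus $\sum_{k=0}^{K+1}\psi_k(z_j^k)=z_j^K-z_j^0$ for every $j$. The bridge is unbiased, and its variance is at most $\mathcal E(\varphi)/b$.

With correct censuses, the empirical objective lies between $\mathcal E/2$ and $3\mathcal E/2$. The selected maps are therefore optimal for $\mathcal E$ within a factor of three. It remains to exhibit admissible maps with $\mathcal E\le(2n^2+K^2)r^2$. These maps may use the true multiplicities, because the algorithm does not have to compute them.

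For $z=(z_1,\dots,z_n)$, let

$$P(z)=\arg\min_p\ \frac12\sum_j\|p_j-z_j\|^2+r\sum_{j<j'}\|p_j-p_{j'}\|.$$

This map has three properties.

1. It is nonexpansive, being the proximal map of a convex function.
2. Its optimality condition gives $\|P(z)_j-z_j\|\le nr$.
3. If $\|z_j-z_{j'}\|\le2r$, then $P(z)_j=P(z)_{j'}$.

To prove the third, replace $p_j$ and $p_{j'}$ by their midpoint. By convexity, the total penalty involving other indices does not increase. With $a=p_j-p_{j'}$ and $a_0=z_j-z_{j'}$, the remaining terms decrease by

$$\tfrac14\|a-a_0\|^2+r\|a\|-\tfrac14\|a_0\|^2\ge\tfrac14\|a\|^2.$$

Optimality forces $a=0$.

Now set $\varphi_k(z_j^k)=P(z^k)_j$. Property 3 makes these maps well defined and admissible. Property 1 and (4) give $\|\psi_k\|\le r$ for $1\le k\le K$. Property 2 gives $\|\psi_0\|,\|\psi_{K+1}\|\le nr$. ∎

### Step 3: Proof of Lemma 3

Let $\iota=\log(4nN/\gamma)$. Each routine draws fresh calls after its input points are fixed, so its guarantee holds conditionally on the past.

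*Anchors.* Averaging and median selection give error at most $\delta/3$ with $\mathcal O(S_\delta^2\iota)$ calls. Alternatively, $\mathcal O(n^2\iota)$ calls estimate every frequency within $1/(3n)$, and rounding recovers $\bar F$ exactly. An anchor thus costs $\mathcal O(A_\delta\iota)$.

*Censuses.* Every value has probability at least $1/n$. By the Chernoff bound, $\mathcal O(n\iota)$ calls give a correct census.

*Bridges.* Here $r=\delta/s$ and $n,K\le s^4$, so the variance is at most $9s^6\delta^2/b$. Taking $b=\Theta(s^6)$ and applying median selection gives error at most $\delta/3$ with $\mathcal O(s^6\iota)$ calls.

*Probes.* Use $k=\Theta(s\iota)$ probes per step, at cost $\mathcal O(ns\iota^2)$. Over at most $s$ steps, their total bias is at most $4\kappa\delta s=\delta/6$. The centered errors form a martingale with at most $sk$ increments of norm at most $2\delta/k$. Its norm exceeds $\delta/6$ with probability at most $2e^{-k/(288s)}$.

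With large enough constants, a union bound makes the total failure probability at most $\gamma$. Each estimate consists of one anchor, at most one bridge, and at most one run of probes. Its error is therefore at most $\delta$.

Apart from the first anchor and logarithms, the cost per step in the three regimes is

$$\mathcal O(S_\delta^2),\qquad\mathcal O(S_\delta^2/s+ns),\qquad\mathcal O(n^2/s^3+s^5+ns).$$

Each is $\mathcal O(B_\delta)$ in its regime. ∎

### Step 4: Descent

Run each tracker with failure probability $\gamma/m$, and abort if it exceeds the budget $N$ found below. Work on the event that all estimates are accurate.

Let $v_i^*=[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i$, evaluated at $(x,y_i^*(x))$. Under Assumptions 1–2, $y_i^*$ and $\nabla\ell$ are Lipschitz, and agent $i$'s hypergradient is $\nabla_xf_i-\nabla^2_{xy}g_i\,v_i^*$ (Ghadimi & Wang, 2018). The map $v_i^*$ takes values in $\mathcal V$. It is Lipschitz as a product of bounded Lipschitz maps.

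At fixed $x$, one lower-level update satisfies

$$\|y^+-y^*\|\le\Big(1-\frac{\mu_g}{L_g}\Big)\|y-y^*\|+\frac\delta{L_g},$$

$$\|v^+-v^*\|\le\Big(1-\frac{\mu_g}{L_g}\Big)\|v-v^*\|+\frac{2L_F\|y-y^*\|+2\delta}{L_g}.$$

Hence $E=(1+4L_F/\mu_g)\|y-y^*\|+\|v-v^*\|$ obeys

$$E^+\le\Big(1-\frac{\mu_g}{2L_g}\Big)E+\mathcal O(\delta),$$

and the update has length at most $E+E^+$.

The first pass reaches $E=\mathcal O(\delta)$ using $\mathcal O(1/\delta)$ tracker steps. A move of $x$ increases $E$ by $\mathcal O(\vartheta)$, which a constant number of updates removes. For small enough $c$, every proximal update therefore starts with

$$\|u-\nabla\ell(x)\|\le\sqrt\epsilon/8,\qquad\max_i\|y_i-y_i^*(x)\|^2\le\epsilon.$$

Proximal optimality gives $\langle u,p\rangle+h(x+p)-h(x)\le-L\|p\|^2$. If $\|p\|>\vartheta$, smoothness of $\ell$ and convexity of $h$ yield

$$\Phi(x^+)-\Phi(x)\le-L\vartheta\|p\|+\frac{\vartheta\sqrt\epsilon}8+\frac{L\vartheta^2}2\le-\frac\epsilon{16L}.$$

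So there are at most $16L\Delta/\epsilon$ moves. At termination, nonexpansiveness of the proximal map gives

$$L\|x-\tilde x(x,\nabla\ell(x))\|\le L\vartheta+\sqrt\epsilon/8\le\sqrt\epsilon.$$

Each pass takes $\mathcal O(\mathrm{diam})$ rounds, and each pass after the first takes $\mathcal O(1)$ tracker steps. Apply Lemma 3 with $N=\mathcal O(1/\epsilon)$.

In the single-level case, set $y_i=0$, omit the lower-level updates, and take $\delta=\sqrt\epsilon/8$. Each move is four tracker steps, so $N=\mathcal O(L\Delta/\epsilon)$. ∎

## B. Proof of Theorem 2

Giving all agents the same data reduces the claim to $m=1$. Fix an integer $D\ge4/\eta$. Constants in this appendix may depend on $D$.

### Step 1: A movement whose direction is hidden

A *belt* has sites $0,\dots,K$ on the real line and $K$ links between consecutive sites. For each $M=1,\dots,D$, every link carries $\binom DM D!/M$ *packets* of $M$ coincident particles. A link thus carries $W=(2^D-1)D!$ particles.

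A *tick* has a sign $\varsigma\in\{\pm1\}$ and lasts three time units. A packet crosses its link rightward if $(-1)^{M-1}\varsigma=1$, and leftward otherwise. A packet going from site $k$ to site $k'$ moves linearly through

$$k,\qquad k+U,\qquad k'+U,\qquad k'$$

at times $0,1,2,3$. Each packet has its own independent $U$, uniform on $[0,1]$.

The finite-difference identity gives

$$\sum_{M=1}^D(-1)^{M-1}\binom DM\frac{D!}M\,M^r=\begin{cases}D!,&r=1,\\0,&2\le r\le D.\end{cases}\tag{5}$$

In particular, the net flow across every link is $\varsigma D!$.

An *observation* at a chosen time returns the position of a uniformly random one of the $KW$ moving particles. Call a list of observations *revealing* if one lies outside $(1,K)$, or if $D+1$ of them lie in a closed interval of length two.

**Lemma 4.** Let an adaptive randomized observer make a bounded number of observations of one tick. Any event in its transcript on which the list is not revealing has the same probability under both signs.

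*Proof.* Condition on the observer's seed and split the event by the number of observations. It suffices to treat a deterministic observer that makes exactly $N$ observations.

First consider one observation at time $t$, averaged over the variables $U$. Sum the position laws of one rightward packet per link, and do the same for leftward packets. On $(1,K)$, both sums equal

- $\sum_{k=1}^{K-1}\mathrm{Law}(k+tU)$ for $0\le t\le1$;
- Lebesgue measure for $1\le t\le2$;
- $\sum_{k=1}^{K-1}\mathrm{Law}(k+(3-t)U)$ for $2\le t\le3$.

So the law of one observation, restricted to $(1,K)$, does not depend on $\varsigma$.

Call a packet's directed link its *type*. The packets selected by the $N$ observations determine a type sequence $\tau$ and a partition $\pi$ of $[N]$, which records the observations that share a packet. Given these, the law $\mathbb Q_{\pi,\tau}$ of the answers does not depend on $\varsigma$: each block is answered from an independent trajectory of its type.

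Order partitions by refinement. For $\tau$ constant on the blocks of $\pi$, Möbius inversion gives

$$\mathbb Q_{\pi,\tau}=\sum_{\pi'\le\pi}\mathbb M_{\pi',\tau},\qquad\mathbb M_{\pi,\tau}=\sum_{\pi'\le\pi}\mu(\pi',\pi)\,\mathbb Q_{\pi',\tau},$$

where $\mu$ is the Möbius function of the partition lattice. Sum over the selected packets and exchange the sums. The law of the answers becomes

$$\sum_\pi\sum_\tau\Big(\prod_{C\in\pi}w_{|C|}(\tau_C)\Big)\mathbb M_{\pi,\tau},\qquad w_r(\tau_0)=\sum_{\text{packets of type }\tau_0}\Big(\frac M{KW}\Big)^r,\tag{6}$$

where $\tau$ is constant on the blocks of $\pi$. Only the weights $w_r$ can depend on the sign. There are three kinds of block.

- If $|C|>D$, all answers in $C$ come from one link and lie in an interval of length two. Every $\mathbb Q_{\pi',\tau}$ in that term is supported on revealing lists.
- If $2\le|C|\le D$, the weight does not depend on the sign, by (5).
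- If $|C|=1$, then $C$ is a singleton in every refinement $\pi'$. Summing over its type with weights $w_1$ replaces its answer by a fresh draw from the one-observation law at the requested time. On $(1,K)$, this kernel does not depend on the sign.

Hence the restriction of (6) to non-revealing lists does not depend on the sign. ∎

### Step 2: Belts as sample gradients

Let $\nu\le n$ be a sufficiently large integer, $1\le s\le\nu^{1/4}/\log\nu$, and $H\ge1$ an integer. Below, $o(1)$ refers to $\nu\to\infty$, uniformly in the other parameters. Set

$$d=\lceil2\log_2\nu\rceil,\qquad K=\Big\lfloor\frac\nu{3dW}\Big\rfloor,\qquad Q=\lceil\sqrt\nu\rceil,\qquad\beta=\frac1{2s},$$

$$p_0=\frac{\lfloor n/\nu\rfloor}n\in\Big[\frac1{2\nu},\frac1\nu\Big],\qquad\varrho=\frac1{p_0KD!\,\beta Q},\qquad P=\lceil6Q\varrho\rceil+4.$$

Then $P=\mathcal O(ds)$ and $(K+1)\varrho\le s\sqrt\nu$.

There are $d$ belts of $3KW$ particles each. Initially each interior site holds $W$ particles, site $0$ holds $(K+1)W$, and site $K$ holds $KW$. In a tick, every interior site sends and receives $W$ particles, assigned to packets by any fixed rule. The other $2KW$ particles rest at the two end sites. These sites cannot run out in $Q$ ticks, since $Q=o(K)$.

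For each stage $k\in[H]$, draw $\theta_k$ uniformly from $\{\pm1\}^d$. Starting from its initial configuration, belt $a$ runs $Q$ ticks with independent signs of mean $\beta\theta_{k,a}$. Condition the partial sums $\Sigma_l$ of these signs on

$$\max_{l\le Q}|\Sigma_l-l\beta\theta_{k,a}|\le\beta Q/20\quad\text{for every belt }a.\tag{7}$$

By Hoeffding's maximal inequality, (7) fails in a given stage with probability at most $2de^{-\beta^2Q/800}=o(1)$. Different stages are independent.

Put $c_k=(k-1)P$. The windows $J_k=\{t:|t-c_k|<2+3Q\varrho\}$ are disjoint. For a particle $\alpha$ and $t\in J_k$, let $z_\alpha(t)$ be $\varrho$ times its position in stage $k$ at time

$$\min\big\{3Q,\ (2+3Q\varrho-|t-c_k|)/\varrho\big\}.$$

Outside the windows, use its initial position. Each $z_\alpha$ is 1-Lipschitz, with values in $[0,s\sqrt\nu]$.

Define $\phi_a(t)=p_0\sum_{\alpha\in\text{belt }a}z_\alpha(t)-z_0$, where the deterministic constant $z_0$ makes $\phi_a$ vanish outside the windows. After $l$ ticks, $\phi_a$ equals $\Sigma_l/(\beta Q)$. Within a tick it changes by at most $2W/(D!\,\beta Q)=o(1)$. Thus

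$$|\phi_a(t)|\le1.1\ \text{ for all }t,\qquad|\phi_a(t)-\theta_{k,a}|\le0.1\ \text{ if }|t-c_k|\le2.\tag{8}$$

The variable is $x=(t_1,\dots,t_d,q_1,\dots,q_I)$, where $I=HP$ and $q_i\in\mathbb R^p$. Assign $\lfloor n/\nu\rfloor$ components to each particle. A component assigned to particle $\alpha$ of belt $a$ is

$$f_j(x)=G(x)-z_0\sum_{a'}t_{a'}+\int_0^{t_a}z_\alpha(t)\,dt.$$

Unassigned components omit the integral. The gradient variance is at most $s^2\nu$, and the mean is

$$\ell(x)=G(x)+\sum_a\int_0^{t_a}\phi_a(t)\,dt.$$

### Step 3: The common part

Fix a smooth nonincreasing $\Psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,0.2]$ and $0$ on $[0.4,\infty)$. Put $\omega(t)=\int_{-\infty}^t\Psi(|t'|/15)\,dt'$. Then $0\le\omega\le12$, $0\le\omega'\le1$, and $\omega'=1$ on $[-3,3]$. Let $V(0)=0$ and $V'(t)=\max\{-2,\min\{t,2\}\}$.

Draw independent uniform unit vectors $u_1,\dots,u_I\in\mathbb R^p$, and define

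$$b_i=\Psi(\|q_i-u_i\|),\qquad\tilde b_i=\Psi(2\|q_i-u_i\|),\qquad\chi_k=\prod_{a=1}^d\Psi(|t_a-c_k+\theta_{k,a}|),$$

with $b_0=\tilde b_0=1$ and $b_{I+1}=0$. Note that $\tilde b_i>0$ implies $b_i=1$.

Call $\chi_k$ the $k$-th *gate*, and call the index $i=c_k+1$ *gated*. Set $a_i=\tilde b_{i-1}\chi_k$ for that index and $a_i=b_{i-1}$ for ungated indices. With $e_i=1-(1-a_i)(1-b_{i+1})$, put

$$G=\sum_{i=1}^I\Big[\tfrac12\|q_i\|^2-e_i\,\omega(\langle u_i,q_i\rangle)\Big]+\sum_{a=1}^d\Big[V(t_a)+\sum_{i=1}^I\tilde b_i\big(V(t_a-i)-V(t_a-i+1)-2\big)\Big].$$

**Lemma 5.** Each $f_j$ is $L_0$-smooth with $L_0=\mathcal O(d)$, and $\ell(0)-\inf\ell\le17dI$. If $\|\nabla\ell(x)\|\le0.1$, then $b_I=1$.

*Proof.* Each factor $V(t_a-i)-V(t_a-i+1)-2$ lies in $[-4,0]$ and has zero derivative unless $|t_a-i|\le3$. At most one gate is nonzero at any point. Almost everywhere, the $qq$ part of the Hessian is block banded with blocks of norm $\mathcal O(d)$. The $tt$ part has bounded entries, and each $t_a$ interacts with $\mathcal O(1)$ blocks $q_i$. This proves the smoothness bound.

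For the gap, use $\ell(0)\le0$, the bound (8), and $V(t)-1.1|t|\ge-1$.

Now suppose $\|\nabla\ell(x)\|\le0.1$. The function $G$ is nonincreasing in every $b_i$ and $\tilde b_i$. If $e_i=1$, then for some $\lambda\ge0$,

$$\nabla_{q_i}\ell=(1+\lambda)(q_i-u_i)+\big(1-\omega'(\langle u_i,q_i\rangle)\big)u_i.$$

If the last coefficient were nonzero, we would have $\|q_i-u_i\|>2$ and the norm would exceed one. So it vanishes, and $\|q_i-u_i\|\le0.1$. We have shown that

$$e_i=1\ \Longrightarrow\ b_i=\tilde b_i=1.\tag{9}$$

Let $i^*$ be the largest index with $b_{i^*}=1$, and suppose $i^*<I$. By (9), the index $i^*+1$ is gated, so $i^*=c_k$ for some $k$. Downward induction with (9) gives $b_i=\tilde b_i=1$ for $i<i^*$. If $i^*\ge1$, it is ungated and $b_{i^*-1}=1$, so $\tilde b_{i^*}=1$ as well. For $i>i^*$ we have $\tilde b_i=0$.

The terms in $V$ now telescope. Earlier gates have coefficient zero because $b_{c_{k'}+2}=1$, and later gates because $\tilde b_{c_{k'}}=0$. Hence, for some $\lambda'\ge0$,

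$$\partial_{t_a}\ell=V'(t_a-c_k)+\phi_a(t_a)-\lambda'\,\partial_{t_a}\chi_k.$$

Put $\xi=t_a-c_k+\theta_{k,a}$. If $|\xi|>0.2$, then by (8) the sum of the first two terms has the sign of $\xi$ and magnitude above $0.1$. The last term is zero or has the same sign. So $|\xi|\le0.2$ for every $a$, which gives $\chi_k=1$ and $e_{i^*+1}=1$. By (9), this contradicts the choice of $i^*$. ∎

### Step 4: Every gate must be hit

A call *hits* gate $k$ if $\chi_k>0$ at its query point.

**Lemma 6.** Suppose an algorithm makes at most $N$ calls and $p\ge8\log(10I(N+1))$. With probability at least $0.9$, either it hits every gate or its output has $b_I=0$.

*Proof.* Keep a counter $j$, initially zero. At each call, increase it to $j'=j+1$, unless $j=I$ or the index $j+1$ is gated and its gate is not hit. In those cases put $j'=j$.

Consider a modified oracle that sets $b_i=\tilde b_i=0$ for $i>j$ and $e_i=0$ for $i>j'$. Among the hidden vectors, its answer involves only $u_1,\dots,u_{j'}$. Given the past, the vectors beyond the counter therefore remain uniform.

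The condition $b_i>0$ requires $\langle u_i,q_i\rangle>\|q_i\|/2$. For $i>j$ this has probability at most $e^{-p/8}$, by the spherical cap bound. With probability at least $0.9$, it never occurs at a query or at the output.

A nonnegative differentiable function has zero gradient wherever it vanishes. On this event the modified and true answers therefore agree. The output has $b_I=0$ unless the counter reached $I$, which requires hitting every gate. ∎

### Step 5: Each gate is expensive

A call *touches* stage $k$ if some $t_a$ lies in $J_k$. Put $N_0=\lfloor s^2\nu^{1-3/D}\rfloor$. Let $E_k$ be the event that one of the first $N_0$ calls touching stage $k$ hits its gate.

**Lemma 7.** $\mathbb P(E_k)=o(1)$, uniformly over algorithms and stages.

*Proof.* Fix the vectors $u_i$ and all other stages. Strengthen each answer so that it discloses $\nabla G$, the sampled belt, the particle's position, and whether the particle is moving or resting in the current tick. Stop after $N_0$ touches of stage $k$. We make three changes to this experiment.

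First, replace $\chi_k$ by zero. Nothing changes before the first hit, so $\mathbb P(E_k)$ is unchanged.

Second, when a resting particle of stage $k$ is sampled, choose its end site by a fair coin. By (7), the true probability differs from $1/2$ by at most

$$\frac{1.05\,D!\,\beta Q+W}{2KW}\le\frac{\beta Q}K.$$

The chain rule bounds the resulting Kullback–Leibler divergence by $4N_0\beta^2Q^2/K^2=o(1)$.

Third, remove the conditioning (7) in stage $k$. This changes probabilities by $o(1)$.

Write $\theta=\theta_k$, and let $\mathbb P_\theta$ be the resulting law. Let $\mathbb P_0$ be the same experiment with unbiased signs, which does not involve $\theta$. The signs now enter only through observations of individual ticks.

Let $\mathcal R$ be the set of stage-$k$ ticks whose lists are revealing. Apply Lemma 4 to one tick at a time, treating everything else as part of the observer. This has two consequences.

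- On $\{\mathcal R=R\}$, the transcript law given the signs depends only on the signs in $R$.
- The event $\{l\in\mathcal R\}$ is independent of $\varsigma_l$, since its complement has the same probability under both signs.

Consider the transcript together with the signs in $\mathcal R$. By the first consequence, its likelihood ratio between $\mathbb P_\theta$ and $\mathbb P_0$ is $\prod_{l\in\mathcal R}(1+\beta\theta_{a(l)}\varsigma_l)$, where $a(l)$ is the belt of tick $l$. The second consequence and $\log(1+z)\le z$ give

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\beta^2\,\mathbb E_\theta|\mathcal R|.\tag{10}$$

Put $N_1=\lceil\nu^{1-2/D}\rceil$. At most $N_0/N_1$ ticks receive more than $N_1$ observations. The links selected by successive observations of a tick are independent and uniform. An observation outside $(1,K)$ must come from one of four links, and observations in an interval of length two must come from five consecutive links. Therefore

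$$\mathbb E_\theta|\mathcal R|\le\frac{N_0}{N_1}+\frac{4N_0}K+dQK\Big(\frac{5N_1}K\Big)^{D+1}=o(s^2).$$

So (10) is $o(1)$.

The regions $\{\chi_k>0\}$ for different $\theta$ are disjoint. Averaged over $\theta$, the probability of $E_k$ under $\mathbb P_0$ is thus at most $N_02^{-d}\le\nu^{-1/2}$. Pinsker's inequality completes the proof. ∎

For large $\nu$ we have $\mathbb P(E_k)\le0.1$. By Markov's inequality, with probability at least $0.8$ fewer than $H/2$ of these events occur. A call touches at most $d$ stages, so hitting all gates then takes more than $HN_0/(2d)$ calls. By Lemmas 5 and 6,

$$N\le\frac{HN_0}{2d}\quad\Longrightarrow\quad\mathbb P\big(\|\nabla\ell(\text{output})\|\le0.1\big)\le0.3.\tag{11}$$

By averaging, the same bound holds for some fixed instance.

### Step 6: Scaling

Replace $f_j(x)$ by $10\sqrt\epsilon\,\lambda f_j(x/\lambda)$, where $\lambda=10\sqrt\epsilon L_0/L$. The components become $L$-smooth, and the gradient threshold $0.1$ becomes $\sqrt\epsilon$. The variance is at most $100\epsilon s^2\nu$, and the gap is at most $Cd^3sH\epsilon/L$ for a constant $C$.

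We also need two elementary bounds.

*The bound $\Omega(L\Delta/\epsilon)$.* Omit the belts and gates, and make all components equal. Before scaling, the smoothness constant is universal and the gap is at most $12I$. The counter in Lemma 6 advances by at most one per call, so $I=\Omega(L\Delta/\epsilon)$ calls are needed when $c_0$ is small.

*The bound $\Omega(A)$.* Put $r=\max\{1,\lceil3n/S\rceil\}$. If $r>n/4$, then $A=\mathcal O(1)$ and the previous bound applies. Otherwise take scalar components

$$\frac L2x^2+R\Big(\xi_j-\frac{\lfloor n/2\rfloor}n\Big)x,\qquad R=\frac{3n\sqrt\epsilon}r\le\sigma,\qquad\xi_j\in\{0,1\}.$$

Let either $\lfloor n/2\rfloor$ or $\lfloor n/2\rfloor+r$ of the $\xi_j$ equal one. Both gaps are at most $9\epsilon/(2L)\le\Delta$. The two mean gradients differ by $3\sqrt\epsilon$, so a successful algorithm distinguishes the instances. Each call contributes divergence $\mathcal O(r^2/n^2)$, so $\Omega(n^2/r^2)=\Omega(A)$ calls are needed.

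Finally, set $\nu=\min\{n,\lfloor S^2/100\rfloor\}$. If $\nu$ is below the constant required above, then $B=\mathcal O_\eta(1)$ and the two elementary bounds prove the theorem. Otherwise choose

$$s=\min\Big\{\frac S{10\sqrt\nu},\ \frac{\nu^{1/4}}{\log\nu}\Big\},\qquad H=\Big\lfloor\frac{L\Delta}{Cd^3s\epsilon}\Big\rfloor.$$

These choices respect the variance and gap bounds. They also satisfy

$$s\ge1,\qquad\nu\le B=\mathcal O(s\nu\log\nu),\qquad s^2\nu\le A.$$

If $H\ge1$, then (11) gives the lower bound

$$\Omega\Big(\frac{L\Delta}\epsilon\cdot\frac{s\nu^{1-3/D}}{d^4}\Big)=\Omega_\eta\Big(\frac{L\Delta}\epsilon B^{1-\eta}\Big).$$

If $H=0$, then $B^{1-\eta}L\Delta/\epsilon=\mathcal O(d^3s^2\nu^{1-\eta}\log\nu)=\mathcal O_\eta(A)$. In either case, combining with the bound $\Omega(A)$ proves Theorem 2. ∎

## C. Proof of Proposition 3

It suffices to give a tracker that uses $\tilde{\mathcal O}(n+N\sqrt n)$ calls. Let $r$ be the least integer with $2^r\ge\sqrt n$. When $2^r\mid t$, make $\tilde{\mathcal O}(n)$ calls. With high probability every index appears, which gives $\bar F(w_t)$ exactly.

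At any other $t$, let $2^k$ be the largest power of two dividing $t$. Put $b=144r^24^k$ and $a=\min\{n,\lceil5\sqrt{nb}\rceil\}$. At each of $w_t$ and $w_{t-2^k}$, make fresh calls until $a$ distinct indices have appeared. This takes $\mathcal O(a\log2n)$ calls in expectation, and we abort at sixteen times the expectation. Average $F_j(w_t)-F_j(w_{t-2^k})$ over the indices seen at both points.

If $a=n$, this average is exact. Otherwise the number of common indices is hypergeometric, with mean at least $25b$ and variance at most its mean. It is at least $b$ with probability at least $15/16$. Given its size, the common set is uniform, and each difference has norm at most $2^k\delta$. The mean squared error is then at most $4^k\delta^2/b$.

By Chebyshev's inequality, and allowing for an abort, the error is at most $\delta/(3r)$ with probability at least $3/4$. Median selection gives error at most $\delta/r$ with high probability. Add this estimate to $\hat F_{t-2^k}$.

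Each $\hat F_t$ contains at most $r$ such increments, so its error is at most $\delta$. Level $k$ costs $\tilde{\mathcal O}(2^k\sqrt n)$ calls and is used at most $N/2^k$ times. Summing over the levels and applying Step 4 of Appendix A completes the proof. ∎
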